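# Memory of State Space Models with Arbitrary State Matrix: Weyl Law and Duality with the Normal Part

Claude

*Autonomous unpublished manuscript*

## Abstract

The HiPPO matrix was designed so that the content of its state is known. In this paper, we ask how much a linear state space layer with any other state matrix remembers at each lag. We prove a Weyl law: the memory of the last $T$ units of time is the area of an explicit time-frequency region, up to a remainder that we bound for every stable matrix. For real eigenvalues, the remainder is at most an absolute constant, whatever the dimension, the eigenvalues and the horizon. Memory is then a Legendre transform of the spectrum of the normal part. We also determine the limiting memory of diagonal S4D initializations, which follows a different law. Finally, we show that for the amount remembered at each lag, complex eigenvalues are worth exactly a factor $\pi$ in state dimension.

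## 1. Introduction

Sequence models built on the Linear State Space Layer (LSSL) (Gu et al., 2021), such as S4 (Gu et al., 2022b) and S4D (Gu et al., 2022a), compress the input history into a state of dimension $N$. With the HiPPO matrix (Gu et al., 2020), the state consists of Legendre coefficients of the history. This interpretation is lost once the matrix is trained or replaced by a diagonal one.

Takabatake & Yaguchi (2026) studied the HiPPO matrix through its continuous limit in the state direction. They proved that the frequencies of its normal part behave like $N^2/((2n-1)\pi)$, and that the limiting kernel is a Bessel function. They proposed extending the analysis to other matrices.

This raises two questions. What do the frequencies of the normal part say about memory? And what replaces the Bessel description when no special function is available? We answer both with one formula, in which their two results appear as Legendre transforms of each other.

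**Contributions.**

- For every stable single-input LSSL, we prove a Weyl law for memory with explicit remainder bounds (Theorem 4.2).
- For all real spectra, we prove that the remainder is bounded, and that only logarithmically many directions are partly remembered (Theorem 5.1). This is the main result. It expresses memory through the normal part (Theorem 5.3).
- We find the limiting memory of diagonal models with regularly spaced frequencies. The memory of S4D differs from that of HiPPO at leading order (Theorem 6.1).
- We show that $\lfloor\pi N\rfloor$ real eigenvalues match the memory curve of any $N$ complex ones at all lags at once, up to a square-root error. The constant $\pi$ is optimal (Theorem 7.1).

## 2. Background

### 2.1. LSSL and Its Kernel Space

We consider $h'=Ah+Bu$, $y=Ch$, with scalar input. The eigenvalues of $A\in\mathbb C^{N\times N}$ are $-\lambda_1,\dots,-\lambda_N$, with $a_j=\operatorname{Re}\lambda_j>0$. Repetitions are allowed, and a conjugate pair counts as two states. We assume that $(A,B)$ is controllable, since unreachable states can be discarded.

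As $C$ varies, the kernels $Ce^{tA}B$ fill an $N$-dimensional space $E\subset L^2(0,\infty)$. It is spanned by the functions $t^ke^{-\lambda t}$, with $k$ less than the multiplicity of $\lambda$.

After a change of coordinates, the entries of $e^{tA}B$ are orthonormal. Equivalently,

$$A+A^*+BB^*=0. \tag{1}$$

We call such coordinates *orthonormal*. For real $\lambda_j$, one choice is

$$A_{ij}=-2\sqrt{\lambda_i\lambda_j}\ \ (i>j),\qquad A_{ii}=-\lambda_i,\qquad A_{ij}=0\ \ (i<j),\qquad B_i=\sqrt{2\lambda_i}. \tag{2}$$

### 2.2. Memory Curve

Let $P$ be the orthogonal projection onto $E$, and let $Q_T$ be multiplication by $\mathbb 1_{(0,T)}$. For white-noise input and a unit vector $v$, the best readout explains a fraction $\|Pv\|^2$ of the variance of $\int_0^\infty v(t)u(-t)\,dt$.

**Definition 2.1.** *For an orthonormal basis $e_1,\dots,e_N$ of $E$, the memory curve and the memory up to horizon $T$ are*

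$$m(t)=\sum_j|e_j(t)|^2,\qquad M(T)=\int_0^Tm(t)\,dt=\operatorname{tr}(PQ_T).$$

*We write $p_1\ge\dots\ge p_N$ for the eigenvalues of $PQ_TP$ on $E$.*

Thus $M(T)$ is the total explained variance over an orthonormal basis of $L^2(0,T)$, and $M(\infty)=N$. By the min-max principle, $p_k\ge1-\varepsilon$ exactly when the layer reproduces a $k$-dimensional space of kernels supported in $[0,T]$ with relative squared error at most $\varepsilon$.

### 2.3. HiPPO Matrix and Its Normal Part

For $\lambda_j=j-\frac12$, the matrix (2) is $A^{\rm hippo}+\frac12I$. Its skew-symmetric part has nonzero eigenvalues $\pm i\tau_n$, with $\tau_1>\tau_2>\dots$. Subtracting $\frac12I$ from this part gives the normal part of HiPPO, whose eigenvalues form the S4D-LegS initialization. Takabatake & Yaguchi (2026) proved that, for fixed $n$,

$$\tau_n=\frac{N^2}{(2n-1)\pi}-\frac{(2n-1)\pi}{6}+o(1). \tag{3}$$

Their limiting kernel is a superposition of the functions $e^{-t/2}J_0(2\sqrt{t(x^2+x)})$ with $0\le x\le N$.

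Throughout, $c$ denotes an absolute constant that may change from line to line.

## 3. Related Work

### 3.1. Memory of Linear Recurrences

Memory curves go back to Jaeger (2002). They were studied for particular network ensembles by White et al. (2004) and, in continuous time, by Hermans & Schrauwen (2010). The total memory equals the rank of the controllability matrix (see Gonon et al., 2020).

The closest general result on its distribution over lags is due to François et al. (2025). In discrete time, they bound the explained variance at lag $K$ by $N/(K+1)$, and they attain this order with complex eigenvalues. Their proof uses the Blaschke product of the eigenvalues, as ours does. We obtain a two-sided formula for each given spectrum.

### 3.2. Diagonal, Real and Complex Parameterizations

Yu et al. (2024) showed that S4D converges to S4 on each smooth input, but not in operator norm. Section 6 compares the two models when the readout is optimized.

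Ran-Milo et al. (2024) proved that real diagonal models can need far more states than complex ones, or exponentially large weights, to express a given map. Section 7 measures something different, the amount remembered at each lag, and permits non-normal matrices such as (2).

### 3.3. Time-Frequency Counting and Müntz Systems

Theorem 5.1 is modeled on the dimension theorem for time- and band-limited signals (Landau & Pollak, 1962; Landau & Widom, 1980). Reading a phase derivative as a delay is classical (Wigner, 1955).

For real spectra, $E$ is a Müntz space. Lubinsky & Saff (2007) found zero distributions of Müntz polynomials, and Stefánsson (2010) derived their asymptotics by stationary phase. The kernel of $P$ also occurs in the Wishart ensembles of Borodin & Péché (2008). Our leading term is the one that such saddle-point methods predict. What we add are remainder bounds that hold for every spectrum, with no limiting distribution or spacing assumption. The proofs adapt the contour Tauberian method of Pleijel (1963) and almost analytic extensions (Dyn'kin, 1993).

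## 4. Weyl Law for Memory

### 4.1. Definition of the Delay Region

**Definition 4.1.** *The group delay of the spectrum is*

$$D(\omega)=\sum_{j=1}^N\frac{2a_j}{|i\omega+\lambda_j|^2}.$$

*The delay region is $\{(t,\omega):0<t<D(\omega)\}$. Its normalized width at lag $t$ and its normalized area up to lag $T$ are*

$$w(t)=\frac{|\{\omega:D(\omega)>t\}|}{2\pi},\qquad W(T)=\int_0^Tw(t)\,dt=\frac1{2\pi}\int_{\mathbb R}\min\{D(\omega),T\}\,d\omega .$$

Each term of $D$ has integral $2\pi$, so $W(\infty)=N$. Informally, the layer keeps frequency $\omega$ for a time $D(\omega)$.

### 4.2. Results for Arbitrary Eigenvalues

**Theorem 4.2.** *Let $d$ be the largest number of real solutions of $D(\omega)=y$ over $y>0$, and put $N_T=\sum_j\min\{1,1/(Ta_j)\}$. For every stable LSSL and every $T>0$,*

$$|M(T)-W(T)|\le\min\Big\{2\sqrt{NN_T},\ \ 1+\frac d\pi\log(2N)\Big\}.$$

*Proof in Appendix B.*

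The number $N_T$ is a soft count of the modes that survive until time $T$. The remainder is therefore $o(N)$ whenever all but $o(N)$ modes decay much faster than the horizon. Section 6 shows that it can have order $N$ otherwise.

## 5. Analysis of Real Eigenvalues

### 5.1. Bounded Remainder

For real eigenvalues, $D$ is even and strictly decreasing on $[0,\infty)$, so $d=2$. In this case the logarithm can be removed.

**Theorem 5.1.** *For every $N$, all $\lambda_1,\dots,\lambda_N>0$ and every $T>0$,*

$$|M(T)-W(T)|\le c,\qquad\text{where}\quad W(T)=\frac1\pi\inf_{\omega>0}\Big(T\omega+2\sum_j\arctan\frac{\lambda_j}{\omega}\Big). \tag{4}$$

*Moreover,*

$$\sum_kp_k(1-p_k)\le c\log(2+W(T)). \tag{5}$$

*Proof in Appendix C.*

The theorem also controls individual lags and the number of remembered directions.

**Corollary 5.2.** *For real eigenvalues and $0<\eta<t$,*

$$w(t+\eta)-c/\eta\le m(t)\le w(t-\eta)+c/\eta. \tag{6}$$

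*For $0<\varepsilon\le\frac12$, both $\#\{k:p_k>\varepsilon\}$ and $\#\{k:p_k\ge1-\varepsilon\}$ are within $c\,\varepsilon^{-1}\log(2+W(T))$ of $W(T)$.*

*Proof.* Both $m$ (Lemma A.1) and $w$ are nonincreasing, so difference quotients of (4) give (6). For the counts, each of the two indicator functions differs from $p$ by at most $p(1-p)/\varepsilon$ on $[0,1]$. Sum over $k$ and use (4) and (5). $\square$

### 5.2. Duality with the Normal Part

**Theorem 5.3.** *Take an LSSL with real eigenvalues in orthonormal coordinates. Let $\tau_1>\dots>\tau_{\lfloor N/2\rfloor}$ be the positive imaginary parts of the eigenvalues of $(A-A^*)/2$, and set $\tau_n=0$ for $n>N/2$. For every $T>0$,*

$$\Big|M(T)-\min_{n\ge1}\Big(2n-1+\frac{T\tau_n}{\pi}\Big)\Big|\le c. \tag{7}$$

*For both $A^{\rm hippo}$ and $A^{\rm hippo}+\frac12I$, (7) holds with the $\tau_n$ of Section 2.3, and*

$$\Big|M(T)-\frac{2N}{\pi}\arctan\sqrt{e^T-1}\Big|\le c. \tag{8}$$

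*Proof in Appendix D.*

To see the relation between the two results of Takabatake & Yaguchi (2026), insert the leading term of (3) into (7) and minimize over real $n$. The result is $2N\sqrt T/\pi$. Up to a bounded error, this is the number of zeros in $[0,T]$ of the Bessel kernel $J_0(2N\sqrt t)$.

The leading term in (8) is the classical arcsine law for Legendre polynomials. Formulas (4) and (7) remain valid after the eigenvalues are moved to arbitrary negative real positions.

## 6. Comparison with Diagonal Initializations

S4D gives all modes the same damping, so $N_T$ has order $N$. The limiting memory is then a superposition of staircases.

**Theorem 6.1.** *Fix $a>0$, and let the $N$-th model have distinct eigenvalues $-a+i\omega_j$, $1\le j\le N$. Let $L$ be positive and continuous on an open set $J\subset\mathbb R$, with $\int_JL=2\pi$. Suppose that the gap between the consecutive frequencies enclosing $N\xi$ tends to $2\pi/L(\xi)$, locally uniformly in $\xi\in J$. Then*

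$$\frac{m(t)}N\longrightarrow\frac1{2\pi}\int_J\big(1-q(\xi)\big)\,q(\xi)^{\lfloor t/L(\xi)\rfloor}\,d\xi,\qquad q=e^{-2aL}, \tag{9}$$

*at every continuity point $t>0$ of the right-hand side. S4D-LegS satisfies the hypothesis with $a=\frac12$ and $L(\xi)=\log(1+\xi^{-2})$ on $\mathbb R\setminus\{0\}$.*

*Proof in Appendix E.*

For HiPPO, (8) and monotonicity give $m(t)/N\to1/(\pi\sqrt{e^t-1})$, which is unbounded near $t=0$. For S4D-LegS we have $1-q=1/(1+\xi^2)$, so the limit never exceeds $\frac12$. Discarding the low-rank part thus changes the memory at leading order.

As a second example, take $\omega_j=2\pi(j-\frac{N+1}2)$. Then $L=1$ on $(-\pi,\pi)$, and for noninteger $t$,

$$m(t)/N\to(1-e^{-2a})\,e^{-2a\lfloor t\rfloor}. \tag{10}$$

Here $D$ is bounded independently of $N$, so $W(T)=N$ for a sufficiently large fixed $T$. However, $M(T)/N$ tends to a limit below $1$. The first bound of Theorem 4.2 therefore has the correct order in this regime.

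## 7. The Value of Complex Eigenvalues

The quantity $t\,m(t)$ is the memory per unit of logarithmic lag. It is unchanged by rescaling time, and it is at most $N$ because $m$ is nonincreasing.

**Theorem 7.1.**

1. *Let $\mu\ge0$ be nonincreasing on $(0,\infty)$, with integral $N\in\mathbb N$. For example, $\mu$ may be the memory curve of any $N$-state LSSL. There is an LSSL with $\lfloor\pi N\rfloor$ real eigenvalues such that*
$$t\,m(t)\ge t\mu(t)-c\sqrt{t\mu(t)}\qquad\text{for all }t>0.$$
2. *Every LSSL with $N$ real eigenvalues satisfies $t\,m(t)\le N/\pi+c\sqrt N$ for all $t>0$.*
3. *Given $t,\varepsilon>0$, for all large $N$ some LSSL with $N$ complex eigenvalues satisfies $t\,m(t)\ge(1-\varepsilon)N$.*

*Consequently, $\pi$ cannot be replaced by a smaller constant in part 1.*

*Proof in Appendix F.*

The construction in part 1 is explicit. Define

$$\lambda_j=\pi\mu(t_j),\qquad\text{where}\quad\pi\int_0^{t_j}\mu=j,\qquad 1\le j\le\lfloor\pi N\rfloor, \tag{11}$$

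and use the matrices (2). This produces a triangular HiPPO-type matrix for any prescribed nonincreasing memory profile.

Part 1 compares the amounts remembered. The two models may remember different frequency bands.

## 8. Conclusion

We proved a Weyl law for the memory of an LSSL. For real eigenvalues it has a bounded remainder and identifies memory with a Legendre transform of the spectrum of the normal part. We also computed the limiting memory of S4D and the exact factor separating real from complex eigenvalues.

The results concern single-input, time-invariant layers in continuous time, with unrestricted readout. The optimal readouts are well conditioned in orthonormal coordinates, but they need not be in diagonal ones. The absolute constant in (4) has not been optimized. Multi-input and selective layers are left for future work.

## Impact Statement

This work is theoretical, and we know of no specific societal risk arising from it.

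# A. Two Lemmas

We use orthonormal coordinates and put

$$\theta(t)=B^*e^{tA}B,\qquad\Theta(s)=\prod_j\frac{s-\bar\lambda_j}{s+\lambda_j}.$$

For $\operatorname{Re}s\ge0$ we have $|\Theta|\le1$ and $|\Theta'(s)|\le\sum_j2a_j|s+\lambda_j|^{-2}$. On the imaginary axis, $|\Theta|=1$ and $\Theta'(i\omega)/\Theta(i\omega)=-D(\omega)$.

**Lemma A.1.** *The Laplace transform of $\theta$ is $1-\Theta$. The eigenvalues of $(A-A^*)/2$ are the roots of $\Theta=-1$. Moreover,*

$$m(t)=\int_t^\infty|\theta|^2,\qquad M(T)=\int_0^\infty\min\{t,T\}\,|\theta(t)|^2dt .$$

*Proof.* By (1) and the matrix determinant lemma,

$$1-B^*(s-A)^{-1}B=\frac{\det(s+A^*)}{\det(s-A)}=\Theta(s).$$

Likewise, $(A-A^*)/2=A+\frac12BB^*$ has characteristic polynomial $\frac12(1+\Theta(s))\det(s-A)$. Finally, $m(t)=\|e^{tA}B\|^2$, so (1) gives $m'=-|\theta|^2$. Integrating gives both formulas. $\square$

**Lemma A.2.** *Write $\Theta_\gamma(\omega)=\Theta(i\omega+\gamma)$. If $\operatorname{Re}\gamma\ge0$ and $\operatorname{Re}\gamma'\ge0$, then*

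$$\int_0^\infty\big(1-e^{-(\gamma+\overline{\gamma'})t}\big)|\theta(t)|^2dt=\frac1{2\pi}\int_{\mathbb R}\big(1-\Theta_\gamma\overline{\Theta_{\gamma'}}\big)\,d\omega .$$

*Proof.* By Plancherel's theorem, the left-hand side is the integral, against $d\omega/2\pi$, of

$$|1-\Theta_0|^2-(1-\Theta_\gamma)\overline{(1-\Theta_{\gamma'})}=1-\Theta_\gamma\overline{\Theta_{\gamma'}}+(\Theta_\gamma-\Theta_0)+\overline{(\Theta_{\gamma'}-\Theta_0)}.$$

The function $\Theta(s+\gamma)-\Theta(s)$ is analytic and $O(|s|^{-2})$ in the closed right half-plane. Hence the last two terms integrate to zero. $\square$

# B. Proof of Theorem 4.2

For continuous $f$ with $f(t)/t$ bounded on $(0,\infty)$, define

$$\Delta(f)=\int_0^\infty f(t)|\theta(t)|^2dt-\frac1{2\pi}\int_{\mathbb R}f(D(\omega))\,d\omega .$$

Then $M(T)-W(T)=\Delta(\min\{\cdot,T\})$. We first estimate $\Delta$ on resolvents.

**Lemma B.1.** *For $z\notin[0,\infty)$, let $\delta(z)=\operatorname{dist}(z,[0,\infty))$ and $r_z(t)=(t-z)^{-1}+z^{-1}$. Then*

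$$|\Delta(r_z)|\le\frac1{2\pi\delta(z)}\int_{\mathbb R}\frac{|D'(\omega)|}{|D(\omega)-z|^2}\,d\omega .$$

*Proof.* Let $R$ be the ray from $0$ with direction $-\bar z/|z|$ if $\operatorname{Re}z\le0$, and with direction $i\operatorname{sign}(\operatorname{Im}z)$ otherwise. For $\gamma\in R$ we have $\operatorname{Re}\gamma\ge0$ and $|e^{\gamma z}|=e^{-|\gamma|\delta(z)}$. Therefore $r_z(t)=\int_Re^{\gamma z}(e^{-\gamma t}-1)\,d\gamma$. Put

$$H(\omega)=\int_Re^{\gamma z}\,\frac{\Theta(i\omega+\gamma)}{\Theta(i\omega)}\,d\gamma,\qquad g(\omega)=\frac1{D(\omega)-z}.$$

The bound on $\Theta'$ gives $\int|\Theta_\gamma-\Theta_0|\,d\omega\le2\pi N|\gamma|$. So Fubini's theorem applies, and Lemma A.2 with $\gamma'=0$ yields

$$\Delta(r_z)=\frac1{2\pi}\int_{\mathbb R}(H-g)\,d\omega.$$

Differentiating $H$ and integrating by parts in $\gamma$ gives $H'=-i+i(D-z)H$. Equivalently, $H-g=-igH'$. Both $g$ and $H$ tend to $-1/z$ as $\omega\to\pm\infty$, so the boundary terms cancel and $\int(H-g)=i\int g'H$. The lemma follows from $|H|\le1/\delta(z)$. $\square$

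*Proof of Theorem 4.2.* Let $\sigma=\sin(\alpha/2)$ with $0<\alpha\le\pi$, and define

$$f(t)=\tfrac12\big(t+T-S(t)\big),\qquad S(t)=\sqrt{(t-T)^2+4\sigma^2tT}.$$

Squaring shows that $|t-T|\le S(t)\le|t-T|+2\sigma\min\{t,T\}$. Hence $0\le\min\{t,T\}-f(t)\le\sigma\min\{t,T\}$. Since $M,W\le N$,

$$|M(T)-W(T)|\le\sigma N+|\Delta(f)|. \tag{12}$$

If $\sigma=1$ then $f=0$, and the bounds (14) and (15) below are trivial. Assume $\sigma<1$.

The branch points of $S$ are $Te^{\pm i\alpha}$. Continue $S$ analytically off the arc $\Gamma=\{Te^{i\varphi}:\alpha\le|\varphi|\le\pi\}$, with $S(z)\sim z$ at infinity. Then $f$ is bounded and analytic off $\Gamma$, and $f(0)=0$. Cauchy's formula gives

$$f(t)=\frac1{2\pi i}\int_\Gamma b(z)\,r_z(t)\,dz,$$

where $b$ is, up to sign, the jump of $f$ across $\Gamma$. In particular $|b|=|S|$.

At $z=Te^{i\varphi}$ with $\alpha\le\varphi\le\pi$,

$$|S(z)|^2=2T^2(\cos\alpha-\cos\varphi)\le4T^2\sin^2\tfrac\varphi2,\qquad\delta(z)\ge T\sin\tfrac\varphi2 .$$

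Thus $|b|\le2\delta$. Lemma B.1 and the symmetry of the arc give

$$|\Delta(f)|\le\frac T{\pi^2}\int_\alpha^\pi I(\varphi)\,d\varphi,\qquad I(\varphi)=\int_{\mathbb R}\frac{|D'(\omega)|}{|D(\omega)-Te^{i\varphi}|^2}\,d\omega . \tag{13}$$

We estimate $I$ in two ways. First, change variables to $y=D(\omega)$ and use $\cos(\varphi/2)\ge1-\varphi/\pi$:

$$I(\varphi)\le d\int_0^\infty\frac{dy}{|y-Te^{i\varphi}|^2}=\frac{d\,(\pi-\varphi)}{T\sin\varphi}\le\frac{\pi d}{2T\sin(\varphi/2)}.$$

Therefore

$$|\Delta(f)|\le\frac d\pi\log\cot\frac\alpha4\le\frac d\pi\log\frac2\sigma. \tag{14}$$

Taking $\sigma=1/N$ in (12) proves the logarithmic bound.

Second, $\int|D'|\le\sum_j4/a_j$, and the denominator in $I$ is at least $T^2\sin^2(\varphi/2)$. So (13) gives

$$|\Delta(f)|\le\frac8{\pi^2}\cot\frac\alpha2\sum_j\frac1{Ta_j}\le\frac1\sigma\sum_j\frac1{Ta_j}. \tag{15}$$

Delete the $k$ eigenvalues with $Ta_j<1$. This replaces $E$ by a subspace of codimension $k$, and removes from $D$ a nonnegative function of integral $2\pi k$. Both $M(T)$ and $W(T)$ therefore decrease by amounts in $[0,k]$. Applying (12) and (15) to the remaining spectrum, we obtain

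$$|M(T)-W(T)|\le k+\sigma N+\frac{N_T-k}\sigma\le\sigma N+\frac{N_T}\sigma .$$

Take $\sigma=\sqrt{N_T/N}$. $\square$

# C. Proof of Theorem 5.1

Since $D$ is even and decreasing on $[0,\infty)$,

$$\pi W(T)=\min_{\omega\ge0}\big(T\omega+\phi(\omega)\big),\qquad\phi(\omega)=\int_\omega^\infty D=2\sum_j\arctan\frac{\lambda_j}\omega. \tag{16}$$

This is the expression for $W$ in (4). Define

$$\kappa(\omega)=-\omega^2D'(\omega)=\sum_j\frac{4\lambda_j\omega^3}{(\lambda_j^2+\omega^2)^2}.$$

Call $T$ *regular* if $T=D(\omega)$ for some $\omega>0$ with $\kappa(\omega)\ge1$. Steps 1–4 treat regular $T$, and Step 5 treats all other $T$.

**Step 1: pointwise estimates.** Rescaling time, we may assume that $T=D(1)$ and $\kappa:=\kappa(1)\ge1$. Put

$$U(s)=e^{Ts}\Theta(s),\qquad\ell=\frac1{2\sqrt\kappa}\le\frac12 .$$

Let $s=x+iy$ with $x\ge0$. For $\lambda>0$ we have $\log|(s+\lambda)/(s-\lambda)|=\operatorname{artanh}\varrho$, where $\varrho=2\lambda x/(\lambda^2+|s|^2)$. Also,

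$$\varrho\le\operatorname{artanh}\varrho\le\frac{\varrho}{\sqrt{1-\varrho^2}}=\frac{2\lambda x}{|\lambda^2-s^2|},\qquad|\lambda^2-s^2|\ge\lambda^2+y^2-x^2.$$

Summing over the eigenvalues gives

$$|U(s)|\le e^{x(T-D(|s|))},\qquad|U(-\bar s)|\le e^{x(D(\sqrt{y^2-x^2})-T)}, \tag{17}$$

where the second inequality requires $|y|>x$.

The function $D(r)$ is convex in $r^2$ and concave in $r^{-2}$. Its tangent lines at $r=1$ give

$$\frac\kappa2(1-r^2)\le D(r)-T\le\frac\kappa2(r^{-2}-1)\qquad(r>0). \tag{18}$$

In particular, $D(r)-T\le3\kappa\ell$ for $r\ge1-\ell$.

**Step 2: extension to the half-plane.** We split the boundary values of $U$ into an almost analytic part and an almost anti-analytic part. Let $\rho(r)=\min\{1,\max\{r,0\}\}$. On the half-plane $\mathbb H=\{x\ge0\}$, define

$$\chi_1=\rho\Big(\frac{1-|y|-2x}{\ell+x}\Big),\qquad\chi_2=\rho\Big(\frac{|y|-1+\ell-2x}{\ell+x}\Big),$$

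$$F(s)=\chi_1(s)U(s),\qquad G(s)=\chi_2(s)U(-\bar s).$$

The poles of $U(-\bar s)$ are real, so they lie outside the support of $\chi_2$. On the imaginary axis $\chi_1+\chi_2=1$, so $F+G=U$ there.

On the support of $\chi_1$ we have $x\le\frac12$ and $1-|s|^2\ge4x-5x^2\ge\frac32x$. By (17) and (18), $|U(s)|\le e^{-3\kappa x^2/4}$ there.

On the support of $\chi_2$ we have $\sqrt{y^2-x^2}\ge1-\ell+x$. By (17) and (18),

$$\log|U(-\bar s)|\le6\kappa\ell^2=\frac32\quad(x\le2\ell),\qquad\log|U(-\bar s)|\le-\frac{\kappa x^2}{2(2+x)}\le-\frac x{12\ell}\quad(x\ge2\ell).$$

On each of the two supports, the relevant modulus is thus at most $e^{2-x/(12\ell)}$.

For fixed $x$, the gradient of $\chi_i$ is at most $4/(\ell+x)$, and it vanishes outside a set of $y$ of measure at most $2(\ell+x)$. Let $\|\cdot\|$ be the norm of $L^2(\mathbb H,dx\,dy/\pi)$, and let $\partial,\bar\partial$ be the Wirtinger derivatives. Since $\bar\partial F=U\bar\partial\chi_1$ and $\partial G=U(-\bar s)\partial\chi_2$,

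$$\|\bar\partial F\|^2+\|U\partial\chi_1\|^2+\|\partial G\|^2\le c\int_0^\infty\frac{e^{-x/(6\ell)}}{\ell+x}\,dx\le c. \tag{19}$$

The same estimates show that $\partial G$ is integrable.

The two supports overlap only where $x\le\ell/4$ and $1-\ell\le|y|\le1$, a set of area at most $\ell^2/2$. On the overlap,

$$|U|\le1,\qquad|1+s^2|\le\tfrac52\ell,\qquad|\lambda_j^2-s^2|\ge\tfrac14(\lambda_j^2+1).$$

Using $T=D(1)$, we get there

$$|U'|\le\Big|\frac{U'}U\Big|=\Big|\sum_j\frac{2\lambda_j(1+s^2)}{(\lambda_j^2+1)(\lambda_j^2-s^2)}\Big|\le5\kappa\ell=\frac5{4\ell}.$$

So $\partial F=U\partial\chi_1+\chi_1U'$ has norm at most $c$ on the overlap. Consequently,

$$|\langle\partial F,\partial G\rangle|\le c. \tag{20}$$

**Step 3: proof of (4).** By Plancherel's theorem,

$$(\mathcal Jk)(s)=\int_0^\infty t\,k(t)e^{-st}\,dt$$

is an isometry from $L^2((0,\infty),t\,dt)$ into $L^2(\mathbb H,dx\,dy/\pi)$. On integrable $\Phi$, its adjoint is

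$$(\mathcal J^*\Phi)(t)=\frac1\pi\iint_{\mathbb H}\Phi(s)e^{-t\bar s}\,dx\,dy.$$

Let $\mathcal R=I-\mathcal J\mathcal J^*$, an orthogonal projection.

Write $\check F(t)=\frac1{2\pi}\int F(iy)e^{ity}dy$. Since $\partial e^{-t\bar s}=0$, Stokes' theorem gives, for $t>0$,

$$\mathcal J^*\partial F=-\check F,\qquad\mathcal J^*(\partial F+\partial G)=\theta(T+\cdot). \tag{21}$$

For the second identity, apply Stokes' theorem on large half-discs to $(F+G-e^{-T\bar s})e^{-t\bar s}$. The first factor tends to zero uniformly as $|s|\to\infty$, because $\Theta\to1$ and $\chi_2=1$ for $|y|\ge1+3x$. The integrals over the arcs therefore vanish in the limit by Jordan's lemma. On the imaginary axis, that factor equals $e^{iTy}(\Theta(iy)-1)$, whose inverse Fourier transform is $-\theta(T+\cdot)$.

The function $F$ is Lipschitz with compact support. Applying Stokes' theorem to its Jacobian, and then Plancherel's theorem, gives

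$$\|\partial F\|^2-\|\bar\partial F\|^2=\frac i{2\pi}\int_{\mathbb R}\overline{F(iy)}\,\frac{d}{dy}F(iy)\,dy=\int_{\mathbb R}t\,|\check F(t)|^2dt. \tag{22}$$

The middle expression equals $\frac1{2\pi}\int\chi_1(iy)^2(D(y)-T)\,dy$. On the other hand, $N-W(T)=\frac1{2\pi}\int_{-1}^1(D-T)$. These two integrals differ by at most $3\kappa\ell^2/\pi<1$. By (19),

$$\big|\,\|\partial F\|^2-(N-W(T))\,\big|\le c. \tag{23}$$

Equations (21) and (22) also give

$$\|\mathcal R\,\partial F\|^2+\int_{-\infty}^0|t|\,|\check F(t)|^2dt=\|\bar\partial F\|^2\le c. \tag{24}$$

Finally, by Lemma A.1 and (21),

$$N-M(T)=\int_0^\infty t\,|\theta(T+t)|^2dt=\|\partial F+\partial G\|^2-\|\mathcal R(\partial F+\partial G)\|^2 .$$

By (19), (20) and (24), the right-hand side is within $c$ of $\|\partial F\|^2$. Together with (23), this proves (4).

**Step 4: proof of (5).** We work in $L^2(\mathbb R)$, where functions on the imaginary axis act as Fourier multipliers. Let $\Pi$ be multiplication by $\mathbb 1_{(0,\infty)}$. We write $\perp$ for complementary projections and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

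A function in $L^2(0,\infty)$ is orthogonal to $E$ exactly when its Laplace transform is divisible by $\Theta$ in the Hardy space. Hence $P=\Pi-\Theta\Pi\Theta^*$. Translating by $T$ and setting $\Pi_U=U\Pi U^*$, we get

$$\sum_kp_k(1-p_k)=\|Q_TP(\Pi-Q_T)\|_2^2=\|\Pi^\perp\Pi_U\Pi\|_2^2 .$$

For a multiplier $\psi$, integrating the square of its convolution kernel gives

$$\|\Pi^\perp\psi\Pi\|_2^2=\int_{-\infty}^0|t||\check\psi|^2dt,\qquad\|\Pi\psi\Pi^\perp\|_2^2=\int_0^\infty t|\check\psi|^2dt.$$

Let $\chi(y)=\chi_1(iy)$. By (21), $\check G=-\mathcal J^*\partial G$ on $t>0$. So (24) and (19) imply

$$\|\Pi^\perp\chi\Pi_U\|_2=\|\Pi^\perp F\Pi\|_2\le c,\qquad\|\Pi_U^\perp(1-\chi)\Pi\|_2=\|\Pi G\Pi^\perp\|_2\le c.$$

Now use the identity

$$\Pi^\perp\Pi_U\Pi=\Pi^\perp\chi\Pi_U\Pi-\Pi^\perp\Pi_U^\perp(1-\chi)\Pi-\Pi^\perp\chi\Pi+\Pi^\perp[\Pi_U,\chi]\Pi .$$

The first two terms have just been bounded. Since $[\Pi_U,\chi]=U[\Pi,\chi]U^*$, each of the last two has squared norm at most $\int|t||\check\chi|^2dt$.

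The function $\chi$ is a trapezoid, so $|\check\chi(t)|\le\min\{1,|t|^{-1},\ell^{-1}t^{-2}\}$. The last integral is therefore at most $c\log(1/\ell)$. Since $\kappa\le2D(1)=2T\le2\pi W(T)$, this proves (5).

**Step 5: the remaining horizons.** Suppose that $T$ is not regular. Let $(\alpha,\beta)$ be the component of $\{\omega>0:\kappa(\omega)<1\}$ containing the solution of $D(\omega)=T$. If $T\ge D(0)$, take the component with $\alpha=0$.

Put $T_-=D(\beta)$ and $T_+=D(\alpha)$, with the conventions $T_-=0$ if $\beta=\infty$ and $T_+=\infty$ if $\alpha=0$. Then $T_-\le T\le T_+$. Both (4) and (5) hold at $T_\pm$, either by regularity or trivially.

Since $\kappa(\lambda_j)\ge1$, no $\lambda_j$ lies in $(\alpha,\beta)$. Also, $\frac d{d\omega}W(D(\omega))=-\kappa(\omega)/(\pi\omega)$. Therefore

$$\pi\big(W(T_+)-W(T_-)\big)=\int_\alpha^\beta\frac{\kappa(\omega)}\omega\,d\omega\le\sum_{\lambda_j\le\alpha}\frac{4\lambda_j}\alpha+\sum_{\lambda_j\ge\beta}\frac{4\beta^3}{3\lambda_j^3}\le\frac{16}3 .$$

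In the last step, each sum is either empty or bounded termwise, the first by $4\kappa(\alpha)=4$ and the second by $\frac43\kappa(\beta)=\frac43$.

Monotonicity of $M$ and $W$ now gives (4) at $T$. Each $p_k$ is nondecreasing in the horizon, and their sum increases by $M(T)-M(T_-)\le c$ between $T_-$ and $T$. Since $p(1-p)$ is $1$-Lipschitz on $[0,1]$, (5) at $T_-$ implies (5) at $T$. $\square$

# D. Proof of Theorem 5.3

For $\omega>0$ we have $\Theta(i\omega)=e^{i\phi(\omega)}$, where $\phi$ decreases from $N\pi$ to $0$. By Lemma A.1,

$$\phi(\tau_n)=(2n-1)\pi\qquad(n\le N/2). \tag{25}$$

For HiPPO, this equation is Lemma F.1 of Takabatake & Yaguchi (2026).

By (16) and (25), each term $2n-1+T\tau_n/\pi$ is at least $W(T)$. For $n>N/2$ this uses $2n-1\ge N$.

Conversely, let $\omega$ attain the minimum in (16). Let $n\ge1$ be the least integer with $(2n-1)\pi\ge\phi(\omega)$. Then $\tau_n\le\omega$ and $2n-1\le\phi(\omega)/\pi+2$. The minimum in (7) thus lies in $[W(T),W(T)+2]$, and (7) follows from (4).

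For both $\lambda_j=j$ and $\lambda_j=j-\frac12$, monotonicity of the arctangent shows that $\phi(\omega)$ is within $\pi$ of

$$2\int_0^N\arctan\frac x\omega\,dx=2N\arctan\frac N\omega-\omega\log\Big(1+\frac{N^2}{\omega^2}\Big).$$

After adding $T\omega$, this expression is minimized where $T=\log(1+N^2/\omega^2)$. Its minimum is $2N\arctan\sqrt{e^T-1}$, so (4) gives (8) for both matrices. In particular their memories differ by at most $c$, and (7) also holds for both. $\square$

# E. Proof of Theorem 6.1

Fix $\gamma>0$. Lemmas A.1 and A.2 give

$$2\gamma\int_0^\infty e^{-2\gamma t}m(t)\,dt=\frac1{2\pi}\int_{\mathbb R}Z(\omega)\,d\omega, \tag{26}$$

where

$$Z(\omega)=1-|\Theta_\gamma(\omega)|^2=1-\prod_j\big(1-k(\omega-\omega_j)\big),\qquad k(y)=\frac{4a\gamma}{(a+\gamma)^2+y^2}\in(0,1].$$

Let $K\subset J$ be a finite union of compact intervals, and let $K'\subset J$ be a compact neighborhood of $K$. For large $N$, the gaps in $NK'$ are bounded above and below. Frequencies outside $NK'$ are at distance at least a constant times $N$ from $NK$. So for $\omega\in NK$, omitting the factors with $|\omega-\omega_j|>R$ changes the product by $O(1/R)+O(1/N)$.

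For fixed $R$, the remaining frequencies approach an arithmetic progression of step $2\pi/L$, where $L=L(\omega/N)$, uniformly in $\omega\in NK$. Let $N\to\infty$ and then $R\to\infty$. The product formula for the sine yields, uniformly on $NK$,

$$Z(\omega)=1-\frac{\cosh L(\gamma-a)-\cos x}{\cosh L(\gamma+a)-\cos x}+o(1).$$

Here $x/2\pi\in[0,1]$ is the relative position of $\omega$ in its gap. With $p=e^{-2\gamma L}$ and $q=e^{-2aL}$, the mean of the main term over $x$ is

$$\frac{2\sinh(L\gamma)\sinh(La)}{\sinh L(\gamma+a)}=\frac{(1-p)(1-q)}{1-pq}=2\gamma\int_0^\infty e^{-2\gamma t}(1-q)\,q^{\lfloor t/L\rfloor}dt. \tag{27}$$

Summing over the gaps, $N^{-1}\int_{NK}Z$ tends to the integral of (27) over $\xi\in K$.

Outside $NK$, we use $Z\le\sum_jk(\cdot-\omega_j)$. The proportion of frequencies lying in $NK$ at distance more than $\sqrt N$ from its boundary tends to $\frac1{2\pi}\int_KL$. Hence

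$$\limsup_{N\to\infty}\frac1N\int_{\mathbb R\setminus NK}Z\le\|k\|_{L^1}\Big(1-\frac1{2\pi}\int_KL\Big).$$

The right-hand side tends to zero as $K$ exhausts $J$.

By (26) and (27), the Laplace transforms of the probability densities $m/N$ converge to that of the right-hand side of (9), which is also a probability density. The continuity theorem for Laplace transforms gives convergence of their integrals over intervals. The densities are nonincreasing, so they converge at every continuity point of the limit.

For S4D-LegS, let $D$ be the group delay of $\lambda_j=j-\frac12$. By (25), the integral of $D$ between consecutive frequencies $\tau_n$ is $2\pi$. A Riemann sum gives

$$D(N\xi)\to\int_0^1\frac{2x\,dx}{x^2+\xi^2}=\log(1+\xi^{-2}),$$

locally uniformly for $\xi\ne0$. This verifies the gap hypothesis, and the limit has integral $2\pi$ over $\mathbb R$. $\square$

# F. Proof of Theorem 7.1

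*Part 1.* For $0<x<\pi N$, define $t_x$ by $\pi\int_0^{t_x}\mu=x$, and put $\Omega(x)=\pi\mu(t_x)$. The function $\Omega$ is positive and nonincreasing, and (11) reads $\lambda_j=\Omega(j)$.

Fix $t$ and let $X=\pi t\mu(t)$. If $X<64$, the claimed lower bound is nonpositive once $c\ge5$. Otherwise, set

$$\delta=4/\sqrt X\le\tfrac12,\qquad\omega=(1-\delta)\pi\mu(t).$$

Consider $\psi(x)=2\Omega(x)\omega/(\Omega(x)^2+\omega^2)$, extended by zero outside $(0,\pi N)$. It is unimodal with values in $[0,1]$. Its sum over the integers therefore differs from its integral by at most $2$. Changing variables,

$$\omega D(\omega)=\sum_j\psi(j)\ge\omega\int_0^\infty\frac{2\pi^2\mu(r)^2}{\pi^2\mu(r)^2+\omega^2}\,dr-2 .$$

For $r\le t$, the integrand is at least $2/(1+(1-\delta)^2)\ge1+\delta$. Also, $2/\omega\le4t/X=\delta^2t/4$. It follows that $D(\omega)>(1+\delta/2)t$, and so

$$w(t+\delta t/2)\ge\omega/\pi=(1-\delta)\mu(t).$$

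Applying (6) with $\eta=\delta t/2$ gives

$$t\,m(t)\ge(1-\delta)\,t\mu(t)-c/\delta\ge t\mu(t)-c\sqrt{t\mu(t)}.$$

*Part 2.* For real $\lambda>0$ we have $2\lambda/(\lambda^2+\omega^2)\le1/|\omega|$. Hence $D(\omega)\le N/|\omega|$ and $w(t)\le N/(\pi t)$. Apply (6) with $\eta=t/(2\sqrt N)$.

*Part 3.* In (10), choose $a$ large and $t_0<1$ close to $1$, so that $t_0(1-e^{-2a})>1-\varepsilon$. Then $t_0m(t_0)\ge(1-\varepsilon)N$ for all large $N$. Rescaling time moves $t_0$ to the prescribed lag.

Finally, suppose that part 1 held with at most $bN$ real eigenvalues. Apply it to the memory curves of part 3, and compare with part 2. This gives $(1-\varepsilon)N\le bN/\pi+O(\sqrt N)$ for every $\varepsilon>0$, so $b\ge\pi$. $\square$
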